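# Polynomial Identification in the Limit of Context-free Languages of Bounded Ladder Index

Claude

*Autonomous unpublished manuscript*

## Abstract

Clark and Eyraud proved that the substitutable context-free languages can be identified efficiently from positive data. We attach to every language a number, its *ladder index*, which is at most 2 for substitutable languages. For every fixed $h$, we show that the context-free languages of index at most $h$ are identifiable in the limit from positive data, in polynomial time and with characteristic sets polynomial in the size and thickness of the target grammar. Finiteness of the index is preserved by union. In particular, unions of any fixed number of substitutable context-free languages are polynomially identifiable. The theorem also holds relative to any finite typing of strings, and its case $h=2$ then covers the $k,l$-substitutable languages of Yoshinaka and the typed classes of Kuriyama. Index 4 already contains a language that is not a finite union of languages from those classes. We also prove that, over arbitrary alphabets, the degree of the polynomial must grow with $h$.

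**Keywords:** grammatical inference, context-free languages, positive data, substitutability, unions of languages

## 1. Introduction

A language is substitutable if two strings that share one context share all their contexts. Clark and Eyraud (2007) showed that this assumption makes context-free grammars efficiently learnable from positive examples. Later work weakened the assumption by imposing it on fewer pairs of strings. Yoshinaka (2008) imposes it on strings with the same first $k$ and last $l$ letters. Kuriyama (2014) imposes it on strings with the same image in a fixed finite semigroup; see also Yoshinaka (2015). To our knowledge, these typed classes are the widest extension of the original theorem within the context-free languages.

All of these classes have one limitation in common. Any two sentences share the empty context, so a language in one of the classes must consist of finitely many syntactic congruence classes. This fails even for

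$$L_0=\{a^n\#b^n:n\ge 0\}\cup\{a^n\#b^{2n}:n\ge 0\},$$

a union of two substitutable languages. For $n\ge1$, the context $(\lambda,b^n)$ accepts $a^m\#b^m$ only when $m=n$, so these sentences are pairwise incongruent.

We remove this limitation. Substitutability can be read as a rule with three premises:

$$lur,\ lvr,\ l'vr'\in L\quad\Longrightarrow\quad l'ur'\in L. \tag{1}$$

We allow a language to require more evidence before such a conclusion follows. In a typical instance of our rule, a string $w$ has $h$ nested pieces, each with a proposed replacement. If replacing any nonempty run of consecutive pieces gives a sentence, then $w$ must be a sentence. The ladder index measures how large $h$ has to be.

Our main result is that every level of this hierarchy is polynomially identifiable. The learner cannot merge strings that share a context. It represents a nonterminal by a set of at most $h$ strings, as some learners with membership queries do. The central lemma shows that the inclusion of a whole hypothesis in the target is certified by polynomially many positive examples. This is what lets us dispense with the queries.

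## 2. Definitions

Let $\Sigma$ be a finite alphabet and $\lambda$ the empty string. Languages are subsets of $\Sigma^+$, and targets are nonempty. Strings are ordered by length and then lexicographically. For a finite set $S$, we put $\|S\|=\sum_{w\in S}|w|$. We write $Sub(S)$ for the set of nonempty substrings of its members, and $S_{\le j}$ for its members of length at most $j$.

A *context* is a pair $c=(l,r)$ of strings, and $c[u]=lur$. Contexts compose by $(cc')[u]=c[c'[u]]$. For a set $Z$ of strings, let

$$C_L(Z)=\{c: c[u]\in L\text{ for all }u\in Z\}.$$

Strings $u,v$ are *congruent* if $C_L(\{u\})=C_L(\{v\})$.

**Definition 1 (Grammar)** *A grammar is a context-free grammar with a set of axioms and no empty right-hand sides. Unless we say otherwise, each rule is* terminal *($X\to u$ with $u\in\Sigma^+$),* binary *($X\to YZ$), or* linear *($X\to lYr$ with $l,r\in\Sigma^*$).*

We write $\mathcal L(G,X)$ for the set of strings derived from $X$, and $\mathcal L(G)$ for the union of these sets over the axioms. The size $|G|$ is the number of symbol occurrences in the rules. A derivation tree has one node for each rule application, so its leaves are the applications of terminal rules.

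The *graph* of $G$ has an edge from $X$ to every nonterminal on the right of a rule for $X$. Reachability includes paths of length zero. A grammar is *reduced* if every nonterminal occurs in the derivation of a sentence. Its *thickness* $\tau_G$ is then the maximum, over all $X$, of the length of a shortest string in $\mathcal L(G,X)$.

A grammar is *saturated* if every nonterminal has a terminal rule, and there is a linear rule $X\to lYr$ whenever $Y$ is reachable from $X$.

**Definition 2 (Typing)** *A typing is a morphism $s$ from $\Sigma^+$ to a finite semigroup, and $s(u)$ is the type of $u$. A language is $s$-substitutable if any two nonempty strings of the same type that share a context are congruent. A grammar $G$ is typed if, for each $X$, all strings in $\mathcal L(G,X)$ have the same type.*

The *trivial* typing has one type. It gives ordinary substitutability, and every grammar is typed for it. The reader may keep this case in mind throughout. The *window* typing records $u$ itself if $|u|<k+l$, and otherwise its first $k$ and last $l$ letters. It gives $k,l$-substitutability.

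**Definition 3 (Ladder index)** *A ladder of length $m$ for $L$ consists of rungs $(c_1,u_1),\dots,(c_m,u_m)$, each a context and a nonempty string, and of contexts $x_1,\dots,x_{m-1}$, called links, such that*

- (L1) $c_i[u_i]\notin L$ *for all $i$;*
- (L2) $c_ix_i\cdots x_{j-1}[u_j]\in L$ *for all $i<j$;*
- (L3) $s(u_i)=s(x_i[u_{i+1}])$ *for all $i<m$.*

*The index $\iota_s(L)$ is the supremum of the lengths of ladders. For the trivial typing (L3) is vacuous, and we write $\iota(L)$.*

Any subset of the rungs is again a ladder once the intervening links are composed. Refining the typing cannot increase the index.

**Lemma 4** *Fix a typing $s$.*

1. *If $L$ is $s$-substitutable, then $\iota_s(L)\le2$.*
2. $\iota_s(L_1\cap L_2)\le\iota_s(L_1)+\iota_s(L_2)$.
3. *If $\iota_s(L_i)\le h_i$ for $i=1,\dots,t$, then $\iota_s(L_1\cup\dots\cup L_t)$ is less than the Ramsey number $R(h_1+1,\dots,h_t+1)$.*

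**Proof** (1) In a ladder of length 3, the strings $u_2$ and $x_2[u_3]$ have the same type and share the context $c_1x_1$. They are therefore congruent. But $c_2$ accepts the second and rejects the first.

(2) Each rung satisfies (L1) for $L_1$ or for $L_2$. The rungs that satisfy it for $L_i$ form a ladder for $L_i$.

(3) Colour each pair of rungs by a language containing its string in (L2). A set of rungs whose pairs all have colour $L_i$ is a ladder for $L_i$. ■

With $t$ colours, $R(3,\dots,3)\le\lfloor e\,t!\rfloor+1$ (Greenwood and Gleason, 1955). So a union of $t$ languages that are $s$-substitutable has index at most $\lfloor e\,t!\rfloor$. For example, $\iota(L_0)\le5$.

### 2.1 Learning

A learner identifies $L$ in the limit if, on every enumeration of $L$, its hypotheses are eventually equal to one grammar for $L$ (Gold, 1967). We measure the data it needs as in de la Higuera (1997).

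**Definition 5 (Characteristic set)** *Let $A$ map finite samples to grammars. A finite set $CS\subseteq L$ is characteristic for $L$ if $\mathcal L(A(S))=L$ for every finite $S$ with $CS\subseteq S\subseteq L$.*

As Clark and Eyraud observe, $\|CS\|$ cannot be polynomial in $|G|$ alone, because a small grammar may generate only an exponentially long string. Their characteristic set is polynomial in $|G|$ and $\tau_G$. This is the criterion of Yoshinaka (2008) and Eyraud et al. (2016), and we use it too.

## 3. Algorithm

Fix a typing $s$ and an integer $h\ge1$, and put $\beta=4h^2$. A derivation tree is *small* if it has at most $\beta$ nodes.

We first describe a procedure $\mathrm{Build}(W,n,O)$. Its inputs are a finite nonempty set $W$ of strings, an integer $n\ge1$, and a membership test for a set $O$. The learner will supply this test itself. All choices are resolved by fixed orderings, so a run depends on $O$ only through the answers to its tests.

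### 3.1 Constructing the Grammar

The *pool* of $W$ is the set of concatenations of between 1 and $2\beta$ members of $Sub(W)$. A *kernel* is a nonempty set of at most $h$ pool strings, all of one type. Let $\kappa(W)$ be the number of kernels.

**Definition 6 (Candidate grammar)** *The nonterminals of the candidate grammar are the kernels, and its axioms are the kernels contained in $O$. It has the rule $K\to u$ for every pool string $u$ of the same type as $K$. It has the rule $K\to K_1K_2$ whenever the strings in the concatenation $K_1K_2$ have the same type as $K$.*

Given a target $L$, call $K\to u$ *valid* if $C_L(K)\subseteq C_L(\{u\})$. Call $K\to K_1K_2$ *valid* if $C_L(K)\subseteq C_L(K_1K_2)$.

**Example 1** In $L_0$ the strings $\#$, $a\#b$ and $a\#bb$ share a context. Merging them would generate $aa\#bbb\notin L_0$. Kernels keep the two constructions apart. The common contexts of $\{\#,a\#b\}$ are exactly the pairs $(a^i,b^i)$, and those of $\{\#,a\#bb\}$ are exactly the pairs $(a^i,b^{2i})$.

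Build deletes rules from the candidate grammar, but never a rule $K\to u$ with $u\in K$. Let $H$ be any grammar that can remain after such deletions. We need to restrict $H$ so that distances in its graph are short, without losing any subgrammar that has at most $n$ nonterminals.

For a kernel $R$, let $N(R)$ consist of the kernels on closed walks of length at most $2n$ through $R$ in the graph of $H$. In particular, $R\in N(R)$.

**Definition 7 (Layered grammar)** *The nonterminals of $H_n$ are the triples $(K,R,i)$ with $K\in N(R)$ and $0\le i\le n$. Such a triple inherits the terminal rules of $K$, and is an axiom if $K$ is. For $i\ge1$ there is a rule*

$$(K,R,i)\to(K_1,R_1,i_1)\,(K_2,R_2,i_2)$$

*whenever $K\to K_1K_2$ is in $H$ and, for each $j\in\{1,2\}$, either $i_j<i$ or $(R_j,i_j)=(R,i)$.*

**Lemma 8**

1. *If $Y$ is reachable from $X$ in $H_n$, it is reachable in at most $5n^2$ steps.*
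2. *If $J$ is a subgrammar of $H$ with at most $n$ nonterminals, then $\mathcal L(J)\subseteq\mathcal L(H_n)$.*

**Proof** (1) Call the triples with a given $(R,i)$ a block of level $i$. For $i\ge1$, every edge of $H$ between members of $N(R)$ lifts to this block, since the other child $K'$ of the rule can be lifted to $(K',K',0)$. All vertices of the closed walks defining $N(R)$ belong to $N(R)$. Hence any triple of the block reaches any other in at most $4n$ steps, by way of $(R,R,i)$.

A path visits blocks of strictly decreasing levels, and triples of level 0 have no outgoing edges. Shortening the path inside each block leaves at most $4n^2+n$ edges.

(2) Choose a representative of each strongly connected component of the graph of $J$. For a nonterminal $K$ of $J$, let $R_K$ represent its component, and let $i_K\in\{1,\dots,n\}$ count the nonterminals reachable from $K$ in $J$. Then $K\in N(R_K)$. An edge inside a component preserves $(R_K,i_K)$, and an edge leaving a component decreases $i_K$. So $K\mapsto(K,R_K,i_K)$ maps rules to rules and axioms to axioms. ■

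For each pair $X,Y$ with $Y$ reachable from $X$ in $H_n$, take a shortest path and rewrite every child off the path by a terminal rule. This gives a derivation $X\overset*\Rightarrow lYr$. Adding the rule $X\to lYr$ for each such pair gives a saturated grammar $H_n^+$. It is typed, and it generates the same language as $H_n$.

**Algorithm 1: Build**

```
Data: a set W, an integer n, a membership test for O
Result: a grammar
H ← the candidate grammar
repeat
    compute H_n and H_n^+
    if every small tree of H_n^+ rooted at an axiom has its yield in O
        return H_n
    take the first such tree whose yield is not in O
    expand its linear rules and replace each (K,R,i) by K
    trace back through the resulting tree of H, and delete the rule found
```

To *trace back*, visit the nodes in post-order while maintaining a current string outside $O$. Initially this is the yield. At a node labelled $K$, write the current string as $c[v]$, where $v$ is the part under that node. If $c[u']\notin O$ for some $u'\in K$, replace $v$ by $u'$ and continue. Otherwise stop and report the rule at this node.

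Note that $v=u$ when the rule is $K\to u$. When the rule is $K\to K_1K_2$, both children have been processed, so $v\in K_1K_2$.

### 3.2 The Learner

The learner BIL (Bounded Index Learner) uses Build in two ways. It first uses the sample as the membership test, obtaining an auxiliary grammar $F$. It then uses $\mathcal L(F)$ as the membership test.

**Algorithm 2: BIL**

```
Data: a finite sample S
Result: a grammar
Out ← { a grammar listing the strings of S }
W ← ∅ ;  F ← a grammar for the empty language
while S \ (W ∪ L(F)) is nonempty
    add its least element to W
    F ← Build(W, κ(W), S)
    for each length j of a string in S, and each n = 1, ..., κ(S_≤j)
        add Build(S_≤j, n, L(F)) to Out
return the union of the grammars in Out, with nonterminals renamed apart
```

### 3.3 Polynomial Time

**Lemma 9** *Let $\ell$ be the greatest length of a string in $W$.*

1. *For every $O$, $\mathrm{Build}(W,n,O)$ halts in time polynomial in $\|W\|+n$, counting each test as one step.*
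2. *It tests only strings of length at most $10\beta^2n^2\ell$.*
3. *If $O=L$, it deletes no valid rule.*

**Proof** Tracing back always reports a rule. Otherwise the final current string would be a member of an axiom and yet lie outside $O$. At the reported node we have $c[u']\in O$ for all $u'\in K$, but $c[v]\notin O$. So the rule is not of the form $K\to u$ with $u\in K$, and it is invalid if $O=L$. This proves (3).

The pool has at most $p=(\|W\|^2+1)^{2\beta}$ members, so $\kappa=\kappa(W)\le p^h$. The candidate grammar has at most $\kappa^3+\kappa p$ rules, and every iteration but the last deletes one. The grammar $H_n^+$ has at most $(n+1)\kappa^2$ nonterminals and is computed in polynomial time. If it has $\rho$ rules, it has at most $(\rho+1)^\beta$ small trees. This proves (1).

By Lemma 8, expanding a small tree gives at most $5\beta n^2$ leaves. Thus every tested string is a concatenation of at most $5\beta n^2$ pool strings, each of length at most $2\beta\ell$. This proves (2). ■

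The outer loop of BIL runs at most $|S|$ times, $\kappa(S)$ is polynomial in $\|S\|$, and membership in $\mathcal L(F)$ is decidable in polynomial time. So BIL runs in polynomial time on every sample. The estimates above give degree $O(h^5)$.

## 4. Proof

**Theorem 10** *Fix a typing $s$ and an integer $h\ge1$, and let $L$ satisfy $\iota_s(L)\le h$.*

1. *BIL runs in polynomial time, and $S\subseteq\mathcal L(\mathrm{BIL}(S))\subseteq L$ for every finite $S\subseteq L$.*
2. *If $G$ is a reduced typed grammar for $L$ in Chomsky normal form, then $L$ has a characteristic set of size polynomial in $|G|$ and $\tau_G$.*
3. *The context-free languages of index at most $h$ are identifiable in the limit from positive data, with polynomial update time.*

*For the trivial typing the polynomials depend only on $h$, and not on the alphabet.*

Every context-free target has a grammar as in (2). Start from Chomsky normal form and replace each nonterminal $A$ by copies $A_\mu$, one for each type $\mu$. Replace the rules $A\to BC$ and $A\to a$ by $A_{\mu\nu}\to B_\mu C_\nu$ and $A_{s(a)}\to a$. Make all copies of axioms into axioms, and reduce. We call this the *refinement* by $s$. In it, $A_\mu$ derives exactly the yields of $A$ that have type $\mu$.

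For the rest of this section, fix $L$ with $\iota_s(L)\le h$.

### 4.1 Proof that the Hypothesis is Contained in the Target

**Lemma 11** *Let $\Gamma$ be a typed saturated grammar and $X$ a nonterminal. Let $Z_X$ be the set of yields of small trees rooted at $X$. Then $C_L(Z_X)=C_L(\mathcal L(\Gamma,X))$.*

**Proof** Let $c\notin C_L(\mathcal L(\Gamma,X))$. Among the trees rooted at $X$ whose yield $u$ has $c[u]\notin L$, take one with the fewest nodes, and put $w=c[u]$. It suffices to show that this tree is small.

*No downward path has $2h+1$ nodes.* Suppose one does. Let $v_1,\dots,v_{h+1}$ be its odd-numbered nodes, with labels $X_1,\dots,X_{h+1}$. Let $u_i$ be the yield at $v_i$ and $c_i$ its context in $w$. Then $c_i[u_i]=w$, which gives (L1).

By saturation there are linear rules $X_i\to x_i[X_{i+1}]$. Both $u_i$ and $x_i[u_{i+1}]$ are yields of $X_i$, which gives (L3).

For $i<j$, consider the nodes in the subtree at $v_i$ that are outside the subtree at $v_j$. There are at least $2(j-i)$ of them. Replace them by the $j-i$ linear rules leading from $X_i$ to $X_j$. The new tree is smaller, so $c$ accepts its yield. This says that $c_ix_i\cdots x_{j-1}[u_j]\in L$, which is (L2). We have a ladder of length $h+1$, a contradiction.

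*There are no $h+1$ inner nodes with pairwise disjoint subtrees.* Suppose there are, with yields $z_1,\dots,z_{h+1}$ from left to right. Write $w=y_0z_1y_1\cdots z_{h+1}y_{h+1}$. Let $z_i'$ be the right-hand side of a terminal rule for the label of the $i$th node, and put

$$c_i=(y_0z_1y_1\cdots z_{i-1}y_{i-1},\lambda),\qquad u_i=z_iy_i\cdots z_{h+1}y_{h+1},\qquad x_i=(z_i'y_i,\lambda).$$

Again $c_i[u_i]=w$, and (L3) holds because $s(z_i)=s(z_i')$. The string in (L2) is obtained by replacing subtrees $i,\dots,j-1$ by single leaves, so it is in $L$ by minimality. This is another ladder of length $h+1$.

The inner nodes are therefore covered by at most $h$ paths from the root, each with at most $2h-1$ inner nodes. The tree has at most $1+2h(2h-1)\le\beta$ nodes. ■

**Lemma 12** *If $O\subseteq L$, then $\mathcal L(\mathrm{Build}(W,n,O))\subseteq L$.*

**Proof** When Build returns, every small tree of $H_n^+$ rooted at an axiom has its yield in $O$, and hence in $L$. Apply Lemma 11 to $H_n^+$ and the empty context. ■

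If $S\subseteq L$, Lemma 12 gives $\mathcal L(F)\subseteq L$ for every auxiliary grammar $F$. A second application shows that every grammar in Out generates a subset of $L$. Together with Section 3.3, this proves Theorem 10(1).

### 4.2 Proof that the Hypothesis Contains the Target

We first study Build with the exact test $O=L$. We then construct a sample on which the tests that matter receive exact answers.

**Lemma 13** *Every finite nonempty set $Z$ of strings of one type has a nonempty subset $K$ with $|K|\le h$ and $C_L(K)=C_L(Z)$.*

**Proof** Let $K=\{u_1,\dots,u_m\}$ be a minimal nonempty subset with $C_L(K)=C_L(Z)$. If $m\ge2$, then for each $i$ some context $c_i$ accepts every member of $K$ except $u_i$. With all links equal to $(\lambda,\lambda)$, these rungs form a ladder. Hence $m\le h$. ■

Say that a grammar $\Gamma$ is *written over* $W$ if $u\in Sub(W)$ for each terminal rule $X\to u$, and $l,r\in Sub(W)\cup\{\lambda\}$ for each linear rule $X\to lYr$. Let $\Gamma^\circ$ be $\Gamma$ without its linear rules.

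**Lemma 14** *Let $\Gamma$ be typed, saturated and written over $W$, with $m$ nonterminals and $\mathcal L(\Gamma)\subseteq L$. If $n\ge\min(m,\kappa(W))$, then $\mathcal L(\Gamma^\circ)\subseteq\mathcal L(\mathrm{Build}(W,n,L))$.*

**Proof** Each node of a tree of $\Gamma$ contributes at most two members of $Sub(W)$ to the yield. So the yields of small trees lie in the pool. By Lemmas 11 and 13, each nonterminal $X$ has a kernel $K_X\subseteq\mathcal L(\Gamma,X)$ with

$$C_L(K_X)=C_L(\mathcal L(\Gamma,X)).$$

For a rule $X\to YZ$ we have $K_YK_Z\subseteq\mathcal L(\Gamma,X)$. Thus $K_X\to K_YK_Z$ is a candidate rule, and it is valid. Likewise a rule $X\to u$ gives the valid candidate rule $K_X\to u$. If $X$ is an axiom, then $K_X\subseteq L$, so $K_X$ is an axiom.

By Lemma 9(3), this image of $\Gamma^\circ$ is a subgrammar of the final $H$. It generates every string of $\mathcal L(\Gamma^\circ)$ and has at most $\min(m,\kappa(W))$ nonterminals. Now apply Lemma 8(2). ■

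Let $G$ be as in Theorem 10(2), with $n_*$ nonterminals. We define three kinds of *features* of $G$, and say when a set $W$ *shows* them.

- A letter $a$ occurring in $G$ is shown if $a\in Sub(W)$.
- A nonterminal $A$ is shown if it derives a member of $Sub(W)$.
- A pair $(A,B)$, with $B$ reachable from $A$, is shown if $A\overset*\Rightarrow lBr$ for some $l,r\in Sub(W)\cup\{\lambda\}$.

There are $f\le|G|+n_*+n_*^2$ features. A feature remains shown when $W$ grows.

**Lemma 15** *Let $W\subseteq L$ be finite and nonempty.*

1. *If $w\in L$ and $W$ shows every feature shown by $\{w\}$, then $\mathrm{Build}(W,\kappa(W),L)$ generates $w$.*
2. *If $W$ shows every feature, then $\mathrm{Build}(W,\min(n_*,\kappa(W)),L)$ generates exactly $L$.*

**Proof** (1) Fix a derivation tree for $w$ in $G$, and let $A_v$ be the label of node $v$. Define a grammar $\Gamma$ whose nonterminals are the nodes of this tree and whose axiom is the root. Give it the rules $v\to v'v''$ and $v\to a$ that describe the tree.

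The set $\{w\}$ shows the letters of $w$, every $A_v$, and every pair $(A_v,A_{v'})$ with $v'$ at or below $v$. Hence $W$ shows them too. Using witnesses from $W$, add a rule $v\to u$ with $u\in\mathcal L(G,A_v)$ for every $v$. Also add a rule $v\to lv'r$ with $A_v\overset*\Rightarrow lA_{v'}r$ for every $v'$ at or below $v$.

The resulting grammar is saturated and written over $W$. By induction on derivations, $\mathcal L(\Gamma,v)\subseteq\mathcal L(G,A_v)$. So $\Gamma$ is typed and $\mathcal L(\Gamma)\subseteq L$. Since $w\in\mathcal L(\Gamma^\circ)$, Lemma 14 applies.

(2) Using witnesses from $W$, add to $G$ a terminal rule for each nonterminal and a linear rule for each reachable pair. No nonterminal changes its language. The resulting grammar $\Gamma$ is typed, saturated and written over $W$, and $\mathcal L(\Gamma^\circ)=L$. Apply Lemmas 14 and 12. ■

#### 4.2.1 Construction of the Characteristic Set

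If $B$ is reachable from $A$, a shortest path gives $A\overset*\Rightarrow lBr$ with $|lr|\le(n_*-1)\tau_G$. This also applies when $A$ is an axiom. Each feature is therefore shown by a single sentence of length at most

$$\ell_0=2n_*\tau_G.$$

Let $D$ contain one such sentence for each feature, and put $\ell_1=10\beta^2n_*^2\ell_0$.

Define an *ideal run* as follows. Start with $W_0=\emptyset$ and $\mathcal L(F_0)=\emptyset$. As long as $L\setminus\mathcal L(F_i)$ has a string of length at most $\ell_1$, let $w_{i+1}$ be its least element and put

$$W_{i+1}=W_i\cup\{w_{i+1}\},\qquad F_{i+1}=\mathrm{Build}(W_{i+1},\kappa(W_{i+1}),L).$$

For $i\ge1$, Lemma 15(1) implies that $\{w_{i+1}\}$ shows a feature that $W_i$ does not. In particular $w_{i+1}\notin W_i$, and the run stops after $T$ rounds, where $1\le T\le f+1$. By the stopping condition and Lemma 12,

$$\mathcal L(F_T)\text{ and }L\text{ agree on all strings of length at most }\ell_1. \tag{2}$$

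Let $Q$ be the set of strings tested in these $T$ calls of Build, and define

$$CS=D\cup W_T\cup(Q\cap L).$$

We have $\|D\|\le f\ell_0$ and $\|W_T\|\le(f+1)\ell_1$. By Lemma 9, $\|Q\|$ is polynomial in $\|W_T\|$. So $\|CS\|$ is polynomial in $|G|$ and $\tau_G$.

#### 4.2.2 Convergence

Let $CS\subseteq S\subseteq L$. We claim that the first $T$ rounds of BIL reproduce the ideal run. Suppose BIL has reached $W_i$ and $F_i$, with $i<T$. The string $w_{i+1}$ belongs to $S\setminus W_i$ and is least in $L\setminus\mathcal L(F_i)$, so BIL selects it. Since $S\cap Q=L\cap Q$, the next call of Build receives the same answers as the ideal call, and returns $F_{i+1}$. This proves the claim.

Consider the inner loop of round $T$. Let $j$ be the greatest length of a string in $S_{\le\ell_0}$, and let $n=\min(n_*,\kappa(S_{\le j}))$. BIL makes the call

$$\mathrm{Build}(S_{\le j},n,\mathcal L(F_T)).$$

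By Lemma 9(2), this call tests only strings of length at most $\ell_1$, however large $S$ may be. By Equation 2 it returns the same grammar as $\mathrm{Build}(S_{\le j},n,L)$. The set $S_{\le j}$ contains $D$, so it shows every feature. By Lemma 15(2) the returned grammar generates $L$. All other grammars in Out generate subsets of $L$. This proves Theorem 10(2).

For Theorem 10(3), start with the empty hypothesis. Whenever a string arrives that the current hypothesis does not generate, run BIL on all strings seen so far. Every hypothesis generates a subset of $L$. Hence an incorrect hypothesis is eventually abandoned, and a correct one is kept forever. Once $CS$ has appeared, the next change, if there is one, produces a correct grammar. ■

## 5. Size of the Characteristic Set

Theorem 10 refers to the thickness of a typed grammar. For arbitrary typings this cannot be replaced by ordinary thickness, even for $s$-substitutable targets (Kuriyama, 2014, Proposition 6.4). Yoshinaka (2008) and Kuriyama (2014, Theorem 3.4) identified cases where it can. These cases extend to every index.

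**Proposition 16** *In Theorem 10, let $G$ be any reduced context-free grammar for $L$, with arbitrary nonempty right-hand sides.*

1. *Suppose $s(u)$ is determined by a window type of $u$ and the image of $u$ under a morphism $\gamma$ into a finite group. Then $L$ has a characteristic set polynomial in $|G|$ and $\tau_G$. This includes the trivial typing.*
2. *If $G$ is linear, then for any fixed $s$ there is a characteristic set polynomial in $|G|$ alone.*

**Proof** (1) The usual conversion to Chomsky normal form gives polynomial size and thickness at most $|G|\tau_G$. So assume $G$ has this form, with $n$ nonterminals. A grammar typed for both the window and $\gamma$ is typed for $s$. It therefore suffices to bound the thickness after these two refinements.

For the window we may assume $k+l>0$. In a tree with at least $k+l$ leaves, mark the first $k$ and the last $l$. The paths from the root to the marked leaves split into at most $2(k+l)$ unbranched segments. Within each segment, cut out the parts between repeated nonterminals. Then replace each subtree hanging off these paths by one with a shortest yield. The window type is unchanged, and the new yield has length at most $(k+l)(1+2n\tau_G)$.

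Let $G'$ be the refinement by the window, with $n'$ nonterminals. Saturate it using shortest yields and shortest paths, so that each rule contributes at most $n'\tau_{G'}$ letters. Every fibre of $\gamma$ is substitutable. By Lemma 4, the languages $\{u:\gamma(u)\ne g\}$ therefore have index at most a constant $h'$. Apply Lemma 11 to such a language, with the trivial typing and the empty context. It shows that a nonterminal with a yield of image $g$ has one of length at most $4h'^2n'\tau_{G'}$.

(2) Convert $G$ by removing one letter at a time from the ends of right-hand sides. Every binary rule then has a child that derives only single letters. The refinement by $s$ keeps this property, so its thickness is at most its number of nonterminals. ■

Combining this with Lemma 4 gives the following.

**Corollary 17** *For each fixed $t$, unions of at most $t$ substitutable context-free languages are identifiable in the limit from positive data, in polynomial time and with characteristic sets polynomial in the size and thickness of any reduced grammar for the union. The same holds for unions of $k,l$-substitutable context-free languages, for fixed $k,l$ and a fixed alphabet.*

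We next show that the degree must depend on $h$, and that the links in Definition 3 are needed. Both statements concern bounds that are uniform in the alphabet. The proof uses the standard device of deleting one string, as do the lower bounds of Kuriyama (2014, 2026).

**Proposition 18** *Take the trivial typing.*

1. *Let $h\ge3$, and suppose a learner has characteristic sets for all finite languages of index at most $h$. For every $q\ge2$, some target of index at most 2, grammar size $O(hq)$ and thickness at most $h$ requires $q^{h-2}$ strings in its characteristic set.*
2. *If we require only that ladders with all links empty have length at most 3, then no learner has characteristic sets polynomial in size and thickness.*

**Proof** Let $P=\Sigma_1\cdots\Sigma_k$, where the $\Sigma_i$ are disjoint alphabets of size $q$. This language is substitutable and has a grammar of size $O(kq)$ and thickness $k$. For $w\in P$, put $P_w=P\setminus\{w\}$.

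Suppose $P$ and $P_w$ both have characteristic sets. The set for $P$ must contain $w$. Otherwise the union of the two sets would be a sample on which the learner returns both languages. So if all the $P_w$ are in the class, the set for $P$ contains all $q^k$ sentences.

(1) Consider a ladder for $P_w$. The rungs with $c_i[u_i]\notin P$ form a ladder for $P$, so there are at most two. Every other rung has $c_i[u_i]=w$. For two such rungs $i<j$, the string in (L2) has length $k$, so $|u_j|\le|u_i|$. If equality held, the intervening links would be empty. Since letters determine their positions, we would have $u_j=u_i$, contradicting (L2). The lengths thus decrease strictly, and $\iota(P_w)\le k+2$. Take $k=h-2$.

(2) Consider a ladder of length $m$ for $P_w$ with empty links. The context $c_1$ accepts $u_2,\dots,u_m$, so these strings occupy the same positions. For $1<i<m$, the context $c_i$ accepts $u_m$. Hence $c_i[u_i]\in P$, and so $c_i[u_i]=w$. All these $u_i$ are then equal, whereas (L1) and (L2) force them to be distinct. Thus $m\le3$. Take $q=2$ and let $k$ grow. ■

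## 6. Languages of Bounded Index

Besides union and intersection, linear algebra provides languages of finite index.

**Lemma 19** *Let $\nu:\Sigma^+\to\mathbb Q^d$. Suppose that for each letter $a$ there are invertible matrices $A_a,B_a$ with $\nu(au)=A_a\nu(u)$ and $\nu(ua)=B_a\nu(u)$ for all $u$. For every linear form $\varphi$, the language $\{u:\varphi\nu(u)=0\}$ has $\iota\le d$.*

**Proof** Each context $c$ has an invertible matrix $M_c$ with $\nu(c[u])=M_c\nu(u)$. Given a ladder of length $m$, put

$$T_i=M_{x_1}\cdots M_{x_{i-1}},\qquad \varphi_i=\varphi M_{c_i}T_i^{-1},\qquad v_j=T_j\nu(u_j).$$

Then $\varphi_iv_i\ne0$ by (L1), and $\varphi_iv_j=0$ for $i<j$ by (L2). The matrix $(\varphi_iv_j)$ has rank $m$, so $m\le d$. ■

### 6.1 Examples

All the upper bounds below are for the trivial typing.

- **Palindromes without a centre marker have index at most 4.** Read the letters as digits in base $q=|\Sigma|\ge2$. Put $\nu(u)=(1,z,p,p')$, where $z=q^{|u|}$ and $p,p'$ are the values of $u$ and of its reversal. Then $\nu(ua)=(1,qz,qp+a,p'+az)$ and $\nu(au)=(1,qz,p+az,qp'+a)$. Both maps are linear and invertible, and $u$ is a palindrome exactly when $p=p'$.

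- **$\{a^nb^n:n\ge1\}$ has index at most 6.** Let $\nu(u)$ list the constant 1, the number of occurrences of each letter, and the number of pairs of positions whose letters are out of alphabetical order. Lemma 19 shows that the nonempty sorted strings have index at most $|\Sigma|+2$. Intersect them with the substitutable language of strings having equally many $a$'s and $b$'s.

- **The inherently ambiguous language $\{a^ib^jd^k: i=j\text{ or }j=k\}\setminus\{\lambda\}$ has index at most 10.** It is the intersection of the sorted strings over three letters with a union of two substitutable languages.

- **Every finite language has finite index,** since singletons are substitutable.

The Dyck language over $a,b$ has infinite index for every typing. Choose $p_1>\dots>p_m\ge1$ so that the strings $u_i=b^{p_i}a^{p_i}$ have the same type. The contexts $c_i=(a^{p_i-1},b^{p_i-1})$ and empty links complete a ladder.

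### 6.2 Relation to Other Language Classes

By Lemma 4, the case $h=2$ of Theorem 10 covers the substitutable, $k,l$-substitutable and $s$-substitutable context-free languages. The language $L_0$ belongs to none of these classes. The hierarchy also reaches beyond their finite unions.

**Proposition 20** *Over at least two letters, the palindromes are not a finite union of languages each of which is $s$-substitutable for some typing $s$.*

**Proof** Suppose they are. Some member $L$ of the union has every nonempty string as a substring. Otherwise, concatenate one missing substring for each member to obtain $z$. Then $z$ followed by its reversal is a palindrome that lies in no member.

The language $L$ is infinite, so it contains distinct strings $u,v$ of the same type. They share the empty context and are therefore congruent. If $|u|=|v|$, put $y=u$ and $y'=v$. Otherwise assume $|u|<|v|$, choose a letter $a$ different from letter number $|u|+1$ of $v$, and put $y=uav$ and $y'=vau$. In both cases $y$ and $y'$ are distinct congruent strings of equal length.

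Take a sentence of $L$ containing $yy$. One of the two copies lies wholly in one half of the sentence. Replacing it by $y'$ gives a member of $L$ that is not a palindrome. ■

The union of all levels contains every finite language as well as $\Sigma^+$, so it is not identifiable in the limit (Gold, 1967). The bound on the index therefore cannot be dropped from Theorem 10, and the hierarchy has infinitely many distinct levels.

## 7. Discussion

The proof uses bounded index in two places. It bounds the number of strings needed to describe a nonterminal (Lemma 13), and it bounds the size of a smallest tree that witnesses overgeneration (Lemma 11). Neither use requires any two distinct strings to be congruent.

### 7.1 Related Work

The closest results are those of Clark and Eyraud (2007), Yoshinaka (2008, 2015) and Kuriyama (2014). We take typings, typed refinements and the conservative update rule from them. Substitutability has also been extended to multiple context-free grammars (Yoshinaka, 2011a; Kuriyama, 2026) and to the learning of canonical parse trees (Clark, 2013). We do not address those two directions.

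Representing nonterminals by small sets of contexts or strings comes from Clark (2010) and from the finite kernel property of Yoshinaka (2011b). Those learners ask membership queries; Kanazawa (2023) gives a survey. Shibata and Yoshinaka (2016) replace the queries by assumptions on the distribution of the examples. Theorem 10 needs neither.

Several other ingredients have precedents. Ladders with empty links are essentially the semi-ladders of Fabiański et al. (2019), applied to the relation between contexts and strings. Lemma 11 is related to the polynomial test sets of Karhumäki et al. (1995). The use of Ramsey's theorem on runs of pieces recalls block pumping (Ehrenfeucht et al., 1981). Tracing back is the contradiction backtracing of Shapiro (1983). Placing the answers to a deterministic learner's queries in the sample is a technique from teaching models (Goldman and Mathias, 1996). The contributions here are the index with links, the certificate and progress arguments it supports (Lemmas 11 and 15), and the two-stage use of Build.

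BIL is not a practical algorithm. On substitutable targets the learner of Clark and Eyraud is much cheaper, and the number of strings in its characteristic set does not depend on thickness, whereas our bound on that number does. The best degree for the size of characteristic sets at index $h$ lies between $h-2$ and $O(h^5)$, and we leave its value open.
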